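# FACTORIZED QUASI-NEWTON METHODS WITH LOCAL SUPERQUADRATIC CONVERGENCE FOR REGULAR ZERO RESIDUAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$, $m\ge n$, be twice continuously differentiable, with Jacobian matrix $J$. This paper studies how fast the problem

$$\text{minimize}\quad F(x)=\tfrac12\|f(x)\|^2 \tag{1.1}$$

can be solved locally from values of $f$ and $J$ alone. Let the $m\times n$ matrix $f''(x)[u]$ be the derivative of $J$ at $x$ in the direction $u$. Then

$$\nabla F(x)=J(x)^Tf(x),\qquad \nabla^2F(x)u=J(x)^TJ(x)u+f''(x)[u]^Tf(x). \tag{1.2}$$

The Gauss-Newton method drops the last term of (1.2), and structured quasi-Newton methods estimate it from secant information [4]. Takahashi and Yabe [13] gave structured methods whose coefficient matrix has a factorized form. They proved q-superlinear convergence to a minimum point $x^*$ at which the Hessian is positive definite and Hölder continuous, provided that the initial point and the initial matrix are both accurate. Later methods are, in addition, quadratically convergent when $f(x^*)=0$. These results are reviewed in Section 2.

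Our purpose is to go beyond the quadratic rate. In Section 3 we add a correction step and a resetting rule to the algorithm of [13]. Each iteration still evaluates $f$ and $J$ once, at the same point, and takes $O(mn^2)$ operations. With $e_k=\|x_k-x^*\|$, we prove the following local results in Section 4, for a minimum point with positive definite Hessian.

(i) Under the smoothness assumed in [13], the convergence is q-superlinear for any positive definite initial matrix. The radius of convergence depends on bounds for that matrix and its inverse.

(ii) If $f''$ is Hölder continuous at $x^*$ with a known exponent $p\in(0,1]$, then

$$\sum_k\left(\frac{e_{k+1}}{\|f(x_k)\|\,e_k}\right)^2<\infty. \tag{1.3}$$

For a zero residual problem this gives $e_{k+1}/e_k^2\to0$. If the method starts from the Gauss-Newton matrix, neither the radius nor the bound for (1.3) deteriorates as $\|f(x^*)\|\to0$.

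(iii) If, in addition, $f(x^*)=0$, the R-order is at least the root $\tau>2$ of

$$\tau^n(\tau-2)=p. \tag{1.4}$$

No linear independence of the steps is assumed.

In Section 5 we show that $\tau$ is exactly optimal on this class of problems, among deterministic methods that evaluate $f$ and $J$ at one point per iteration.

The symbols $\|\cdot\|$ and $\|\cdot\|_F$ stand for the 2-norm and the Frobenius norm. A linear map $T:\mathbb R^n\to\mathbb R^{m\times n}$ has the norm $\|T\|=\max_{\|u\|=1}\|T[u]\|_F$. For $G$ of full column rank, $G^+=(G^TG)^{-1}G^T$. We say that the R-order is at least $\tau$ if $e_k\le\exp(-c\tau^k)$ for some $c>0$ and all large $k$.

## 2. Factorized Quasi-Newton Methods and Known Rates

Write $f_k=f(x_k)$, $J_k=J(x_k)$ and $s_k=x_{k+1}-x_k$. The FACNLS algorithm of [13], with unit steps, keeps an $m\times n$ matrix $L_k$ and takes the step $d_k$ given by

$$B_kd_k=-J_k^Tf_k,\qquad B_k=(L_k+J_k)^T(L_k+J_k). \tag{2.1}$$

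Its secant vector is either

$$z_k=\nabla F(x_{k+1})-\nabla F(x_k)\quad\text{or}\quad z_k=(J_{k+1}-J_k)^Tf_{k+1}+J_{k+1}^TJ_{k+1}s_k. \tag{2.2}$$

Put $W=L_k+J_{k+1}$ and $B^\#=W^TW$, and omit the index of $s_k$ and $z_k$. The BFGS-type and the DFP-type updates are, respectively,

$$L_{k+1}=L_k+\frac{Ws}{s^TB^\#s}\left[\Big(\frac{s^TB^\#s}{s^Tz}\Big)^{1/2}z-B^\#s\right]^T, \tag{2.3}$$

$$L_{k+1}=L_k+W\left[\Big(\frac{s^Tz}{z^T(B^\#)^{-1}z}\Big)^{1/2}(B^\#)^{-1}z-s\right]\frac{z^T}{s^Tz}. \tag{2.4}$$

They are defined when $B^\#$ is positive definite and $s^Tz>0$. With $V=I-sz^T/s^Tz$, they give, respectively,

$$B_{k+1}^{-1}=V(B^\#)^{-1}V^T+\frac{ss^T}{s^Tz},\qquad B_{k+1}=V^TB^\#V+\frac{zz^T}{s^Tz}. \tag{2.5}$$

Theorems 2 to 5 of [13] establish local q-linear and q-superlinear convergence for these updates. The theory was extended to Broyden-like families by Yabe and Yamaki [20] and by Xu, Ma and Kong [19]. Quadratic convergence on zero residual problems is obtained by the hybrid methods of Fletcher and Xu [5] and of Zhou and Chen [22], and by the product structure of Huschens [6]. For factorized updates it is due to Zhang, Chen and Deng [21]. For unstructured methods, explicit bounds of the form $(C/k)^{k/2}$ are given in [7, 11].

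Orders above two are classical when second derivatives or further function values are available. In one variable they can also be reached by using past iterates. For $n\ge2$, Woźniakowski [18] showed that past iterates do not raise the order of a stationary method, where order is understood in the worst case over their positions. The classical order estimates for multivariate secant methods likewise require points in general position [10]. We shall instead estimate a product of errors along the actual sequence.

The method of King [8] and Werner [17] for equations has order $1+\sqrt2$, but it evaluates $f$ and $J$ at two different points in each iteration. We return to that setting in Subsection 5.2.

## 3. A Corrected Factorized Method

### 3.1 Weighted secant updates of the second derivative

The difference $J_{k+1}-J_k$ approximates $f''(x^*)[s_k]$ with an error of order $\|s_k\|^{1+p}$. We collect these differences in a linear map $T_k:\mathbb R^n\to\mathbb R^{m\times n}$, weighting each by its accuracy. Starting from $T_1=0$ and $P_1=I$, set

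$$\nu_k=k^2\|s_k\|^{2+2p},\qquad g_k=\frac{P_ks_k}{\nu_k+s_k^TP_ks_k}, \tag{3.1}$$

$$T_{k+1}[u]=T_k[u]+(g_k^Tu)\,(J_{k+1}-J_k-T_k[s_k]),\qquad P_{k+1}=P_k-g_ks_k^TP_k. \tag{3.2}$$

If $f$ is three times continuously differentiable, one can take $p=1$.

These are the formulae of recursive least squares, which Thomas [14] applied to quasi-Newton methods. Secant approximations to the Hessians of the individual residuals go back to Brown and Dennis [2]. Related tensor models and updates are found in [12, 16].

### 3.2 The correction step

The linear model of $f(x_k+d_k)$ omits a term close to $\frac12T_k[d_k]d_k$. We compensate for it by solving

$$B_kc_k=-\tfrac12J_k^T\,T_k[d_k]\,d_k, \tag{3.3}$$

which reuses the factorization computed for (2.1). This is Chebyshev's correction, known in least squares as geodesic acceleration [15], with $T_k$ in place of $f''$.

When the residual tends to zero, the error caused by $L_k$ could hide the gain from (3.3). We therefore reset $L_k$ after a large decrease of the residual, following the switching idea of [5].

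### 3.3 New algorithm

**(Corrected FACNLS Algorithm)** Choose $x_1$ and $L_1$, and set $T_1=0$, $P_1=I$. For $k=1,2,\dots$, perform the following steps.

*Step 1.* Stop if $J_k^Tf_k=0$. Otherwise compute $d_k$ from (2.1).

*Step 2.* Compute $c_k$ from (3.3). If $\|c_k\|>\|d_k\|^{3/2}$, replace $c_k$ by zero.

*Step 3.* Set $x_{k+1}=x_k+d_k+c_k$, and evaluate $f_{k+1}$ and $J_{k+1}$.

*Step 4.* If $\|f_{k+1}\|\le\frac12\|f_k\|$, set $L_{k+1}=0$ (a *reset at $k$*). Otherwise apply (2.3) or (2.4), using the same formula throughout.

*Step 5.* Compute $T_{k+1}$ and $P_{k+1}$ from (3.1) and (3.2).

The added work is $O(mn^2)$ per iteration, the same order as a factorization of $L_k+J_k$. The storage grows from $O(mn)$ to $O(mn^2)$.

## 4. Local Convergence of the Corrected Algorithm

Let $\nabla F(x^*)=0$, and put

$$H=\nabla^2F(x^*),\qquad T^*=f''(x^*),\qquad \rho=\|f(x^*)\|.$$

Let $K\ge1$ and $0<p\le1$, and let $D$ be the open ball of radius $1/K$ about $x^*$. We use the following assumptions.

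**(A1)** $\rho\le K$, and for $x\in D$ we have $\|J(x)\|\le K$, $\|f''(x)\|\le K$ and $\|\nabla^2F(x)-H\|\le K\|x-x^*\|^p$.

**(A2)** The eigenvalues of $H$ are at least $1/K$.

**(A3)** $\|f''(x)-T^*\|\le K\|x-x^*\|^p$ for $x\in D$.

Every problem covered by [13] satisfies (A1) and (A2) for some $K$ and $p$. These two assumptions are in force throughout the section. Assumption (A3) is stated where it is needed.

Fix $\Lambda\ge2$ and put $q=\min(p,1/2)$. Constants denoted by $C$, those in $O(\cdot)$, and the meaning of "small" depend only on $n,K,p,\Lambda$. In particular, they do not depend on $\rho$. We write $h_k=x_k-x^*$, $e_k=\|h_k\|$ and $r_k=e_{k+1}/e_k$. If some iterate equals $x^*$, the algorithm stops and the statements refer to the preceding indices.

For $x$ near $x^*$ we have $\nabla^2F(x)\succeq I/(2K)$. Together with (1.2), this gives, for $e=\|x-x^*\|$ small,

$$\Big(\rho^2+\frac{e^2}{2K}\Big)^{1/2}\le\|f(x)\|\le\rho+Ke,\qquad \|J(x)^TJ(x)-H\|\le C(\rho+e). \tag{4.1}$$

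If $e_k$ and $e_{k+1}$ are small and there is a reset at $k$, then $2\rho\le\|f_k\|\le\rho+Ke_k$. Hence

$$\text{a reset at }k\text{ implies }\rho\le Ke_k. \tag{4.2}$$

For a positive definite $B$, let $X(B)=H^{1/2}B^{-1}H^{1/2}$ if (2.3) is used, and $X(B)=H^{-1/2}BH^{-1/2}$ if (2.4) is used. The first lemma is a form of the bounded deterioration property of Broyden, Dennis and Moré [3].

**Lemma 1.** *Let the eigenvalues of $X(B)$ lie in $[1/(2\Lambda),2\Lambda]$. Let $B^\#$ be symmetric, let $s\ne0$, and suppose that $\gamma=\|B^\#-B\|+\|z-Hs\|/\|s\|$ is small. Then $B^\#$ is positive definite, $s^Tz>0$, and the matrix $B_+$ defined by (2.5) is positive definite, with*

$$\|X(B_+)-\Pi X(B)\Pi-uu^T\|_F\le C\gamma,\qquad u=\frac{H^{1/2}s}{\|H^{1/2}s\|},\quad \Pi=I-uu^T.$$

*Proof.* Formulae (2.5) are invariant under linear changes of variables and under a common scaling of $s$ and $z$. We may thus take $H=I$ and $s=u$, which changes $\gamma$ by a bounded factor. For $B^\#=B$ and $z=u$, both formulae give $X(B_+)=\Pi X(B)\Pi+uu^T$.

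The triples $(B,u,u)$ under consideration form a compact subset of the open set $\{(B^\#,s,z):B^\#\succ0,\ s^Tz>0\}$. On this open set $X(B_+)$ is positive definite and smooth. The mean value theorem completes the proof. ∎

Divide the indices into *cycles* of consecutive integers by ending a cycle at each reset. A cycle may be infinite. If it begins at $l>1$, then $L_l=0$.

**Lemma 2.** *Let $\omega(t)=t^q$ or $\omega(t)=t+\rho t^p$. Suppose that $\|\nabla^2F(x)-H\|\le C\omega(\|x-x^*\|)$ on $D$, and that $\|c_k\|\le C\omega(\|d_k\|)\|d_k\|$ whenever $\|d_k\|\le1$. Let a cycle begin at $l$, with $e_l$ small and the eigenvalues of $X(B_l)$ in $[1/\Lambda,\Lambda]$.*

*Then the cycle is well defined. For each of its indices $k$, the eigenvalues of $X(B_k)$ lie in $[1/(2\Lambda),2\Lambda]$, and $e_k/C\le\|s_k\|\le Ce_k$ and $e_{k+1}\le Ce_l$. Moreover,*

$$\sum_{k\text{ in the cycle}}r_k^2\le C\big(\|B_l-H\|+\omega(e_l)\big)^2. \tag{4.3}$$

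*Proof.* Both functions $\omega$ are increasing and satisfy

$$t\le\omega(t)\le Ct^q\quad(0\le t\le1),\qquad \omega(\lambda t)\le(\lambda+\lambda^q)\,\omega(t)\quad(\lambda>0). \tag{4.4}$$

Put $w_k=\omega(e_k)$ and $X_k=X(B_k)$. Call $k$ *good* if the eigenvalues of $X_k$ lie in $[1/(2\Lambda),2\Lambda]$ and $e_k$ is below a small fixed constant.

Let $k$ be good. Since $\nabla F(x_k)=Hh_k+O(w_ke_k)$, the norm $\|d_k\|$ lies between two constant multiples of $e_k$. Also $c_k=O(w_ke_k)$. Hence $e_k/C\le\|s_k\|\le Ce_k$, $e_{k+1}\le Ce_k$, and

$$Hh_{k+1}=(H-B_k)s_k+O(w_ke_k).$$

Define $u_k,\Pi_k$ as in Lemma 1, and let $\theta_k=\|(X_k-I)u_k\|$. Using $X_k^{-1}-I=-X_k^{-1}(X_k-I)$ in the BFGS case, we obtain

$$r_k\le C(\theta_k+w_k). \tag{4.5}$$

Suppose that $k$ does not end the cycle. Since $\|L_k+J_k\|=\|B_k\|^{1/2}$, we have $\|B^\#-B_k\|\le C\|s_k\|$. The first vector in (2.2) equals $Hs_k+O(w_k\|s_k\|)$. The second differs from the first by

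$$J_{k+1}^TJ_{k+1}s_k-J_k^T(f_{k+1}-f_k)=O(\|s_k\|^2).$$

By Lemma 1, the update is defined, and

$$X_{k+1}-I=\Pi_k(X_k-I)\Pi_k+E_k,\qquad\|E_k\|_F\le Cw_k. \tag{4.6}$$

With $\delta_k=\|X_k-I\|_F$, it follows that

$$\delta_{k+1}\le(\delta_k^2-\theta_k^2)^{1/2}+Cw_k. \tag{4.7}$$

We now use induction. Assume that $l,\dots,k$ are good indices of the cycle and that $\Omega_k=w_l+\dots+w_k\le1$. This holds for $k=l$. By (4.7), $\delta_j\le\delta_l+C\Omega_k$ for $l\le j\le k$, and

$$\theta_j^2\le\delta_j^2-\delta_{j+1}^2+C(\delta_j+w_j)w_j\qquad(l\le j<k).$$

Summing these inequalities, adding $\theta_k^2\le\delta_k^2$ and using (4.5), we find

$$\sum_{j=l}^kr_j^2\le C(\delta_l+\Omega_k)^2\le C_1, \tag{4.8}$$

where $C_1$ is independent of $k$ and $e_l$. The inequality between arithmetic and geometric means gives $e_{l+i}\le(C_1/i)^{i/2}e_l$ for $1\le i\le k+1-l$. By (4.4), therefore, $e_{k+1}\le Ce_l$ and $\Omega_{k+1}\le Cw_l$.

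The eigenvalues of $\Pi_jX_j\Pi_j+u_ju_j^T$ lie in the convex hull of $1$ and the eigenvalues of $X_j$. So, if the cycle continues, (4.6) places the eigenvalues of $X_{k+1}$ in $[1/\Lambda-Cw_l,\Lambda+Cw_l]$. For small $e_l$, the index $k+1$ is good and $\Omega_{k+1}\le1$. This closes the induction.

Finally, (4.3) follows from (4.8), because $\delta_l\le C\|B_l-H\|$ and $\Omega_k\le Cw_l$. ∎

**Theorem 3.** *Assume (A1) and (A2). There is $\varepsilon>0$ such that, if*

$$e_1\le\varepsilon,\qquad\Lambda^{-1}H\preceq B_1\preceq\Lambda H, \tag{4.9}$$

*then the corrected algorithm is well defined, $\|B_k\|+\|B_k^{-1}\|\le C$, and*

$$\sum_kr_k^2\le C\big(\|B_1-H\|+e_1^q\big)^2. \tag{4.10}$$

*In particular, $x_k\to x^*$ q-superlinearly. The same statements hold for the FACNLS algorithm of Section 2.*

*Proof.* By the test in Step 2, Lemma 2 applies to the first cycle with $\omega(t)=t^q$. The algorithm of Section 2 has one cycle and $c_k=0$, so this proves the last assertion.

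Suppose that a later cycle begins at $l$, and that $e_{l-1}$ is small. Then $e_l\le Ce_{l-1}$, and (4.1) and (4.2) give $\|B_l-H\|\le Ce_{l-1}$. Lemma 2 applies again and bounds the sum of $r_k^2$ over this cycle by $Ce_{l-1}^{2q}\le1/4$.

The errors up to the start of the second cycle are at most $Ce_1$. By induction over the cycles, every later step reduces the error by at least one half. The later cycles thus contribute at most $Ce_1^{2q}$ to (4.10). ∎

If $\|B_1-H\|$ and $e_1$ are small enough, (4.10) gives $r_k\le r$ for all $k$ and any prescribed $r\in(0,1)$. This recovers the rates of [13].

By the inequality of means, (4.10) also gives $e_{j+i}\le(C/i)^{i/2}e_j$. We shall use this and the step bounds of Lemma 2 in the form

$$e_j/C\le\|s_j\|\le Ce_j,\qquad e_{j+i}\le C2^{-i}e_j\qquad(i,j\ge1). \tag{4.11}$$

Next we measure the accuracy of $T_k$ along the step by

$$\eta_k=\frac{(\nu_k+s_k^TP_ks_k)^{1/2}}{\|s_k\|}\ \ge\ \|s_k\|^p.$$

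The product estimate (4.14) below takes the place of a general position assumption. Its proof starts from a determinant identity familiar in regression theory [9].

**Lemma 4.** *Assume (A3). Let $\{x_k\}\subset D$ be any sequence satisfying (4.11), and let $T_k,P_k$ be given by (3.1) and (3.2). Then*

$$\|(T_k-T^*)[u]\|_F\le C(u^TP_ku)^{1/2}\le C\|u\|\qquad(u\in\mathbb R^n), \tag{4.12}$$

$$\sum_k\eta_k^2\le C, \tag{4.13}$$

$$\prod_{j=1}^k\eta_j\le C^k\,k!\prod_{j=1}^{k-n}e_j^{\,p}. \tag{4.14}$$

*For (4.12), the hypothesis is needed only for $x_1,\dots,x_k$.*

*Proof.* By the Sherman-Morrison formula,

$$M_k:=P_k^{-1}=I+\sum_{j<k}s_js_j^T/\nu_j,\qquad M_{k+1}g_k=s_k/\nu_k.$$

Put $N_j=J_{j+1}-J_j-T^*[s_j]$. By (A3) and (4.11), $\|N_j\|_F\le C\|s_j\|^{1+p}=C\nu_j^{1/2}/j$. Induction in (3.2) gives, for every $v$,

$$(T_k-T^*)[M_kv]=-T^*[v]+\sum_{j<k}\frac{s_j^Tv}{\nu_j}N_j.$$

By the Cauchy-Schwarz inequality, the Frobenius norm of the right side is at most

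$$\Big(K^2+\sum_{j<k}\|N_j\|_F^2/\nu_j\Big)^{1/2}(v^TM_kv)^{1/2}\le C(v^TM_kv)^{1/2}.$$

Taking $v=P_ku$ proves (4.12).

Put $b_k=k\|s_k\|^p$, so that $s_k^TP_ks_k=(\eta_k^2-b_k^2)\|s_k\|^2$. Then

$$\operatorname{Trace}(P_k-P_{k+1})=\frac{\|P_ks_k\|^2}{\eta_k^2\|s_k\|^2}\ge\frac{(\eta_k^2-b_k^2)^2}{\eta_k^2}\ge\eta_k^2-2b_k^2.$$

Hence $\sum\eta_k^2\le n+2\sum b_k^2$, and (4.11) gives (4.13).

For $k<n$, (4.14) follows from (4.13). Let $k\ge n$. Since $\det M_{j+1}/\det M_j=1+s_j^TP_js_j/\nu_j=\eta_j^2/b_j^2$, we have

$$\prod_{j=1}^k\eta_j=k!\,(\det M_{k+1})^{1/2}\prod_{j=1}^k\|s_j\|^p. \tag{4.15}$$

For $1\le i\le n$, the matrix $M_{k+1}-M_{k+2-i}$ has rank at most $i-1$. By the minimax principle and (4.11), the $i$-th largest eigenvalue of $M_{k+1}$ is at most

$$\|M_{k+2-i}\|\le1+\sum_{j\le k+1-i}j^{-2}\|s_j\|^{-2p}\le Ce_{k+1-i}^{-2p}.$$

Thus $(\det M_{k+1})^{1/2}\le C\prod_{j=k-n+1}^ke_j^{-p}$. Substituting this and $\|s_j\|\le Ce_j$ in (4.15) proves (4.14). ∎

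**Lemma 5.** *Assume (A3) and (4.9), with $\varepsilon$ small. Then Step 2 never discards the correction, and $\|c_k\|\le C\|d_k\|^2$. If $L_k=0$, then*

$$r_k\le C(\eta_ke_k+\rho). \tag{4.16}$$

*Proof.* By Theorem 3 and (4.12), $B_k^{-1}$, $J_k$ and $T_k$ are bounded. This gives the assertions about $c_k$.

Let $L_k=0$. Taylor's formula at $x_k$ and (A3) give

$$f_k=f(x^*)+J_kh_k-\tfrac12T^*[h_k]h_k+O(e_k^{2+p}).$$

Also $J_k^Tf(x^*)=(J_k-J(x^*))^Tf(x^*)=O(\rho e_k)$. Therefore

$$d_k=-h_k+\tfrac12J_k^+T^*[h_k]h_k+O(\rho e_k+e_k^{2+p}),\qquad c_k=-\tfrac12J_k^+T_k[d_k]d_k.$$

The vectors $-h_k$, $d_k$ and $s_k$ differ by $O(\rho e_k+e_k^2)$. We may thus replace the first two by $s_k$ in the quadratic terms, which yields

$$h_{k+1}=\tfrac12J_k^+(T^*-T_k)[s_k]s_k+O(\rho e_k+e_k^{2+p}).$$

Now (4.16) follows from (4.11), (4.12) and $\eta_k\ge\|s_k\|^p$. ∎

**Theorem 6.** *Assume (A1), (A2), (A3) and (4.9), with $\varepsilon$ small. Then the corrected algorithm satisfies (1.3). In particular, $e_{k+1}/e_k^2\to0$ if $\rho=0$. If $L_1=0$, the sum in (1.3) is at most $C$. Both $\varepsilon$ and $C$ depend only on $n,K,p,\Lambda$.*

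*Proof.* If $\rho>0$, finiteness of the sum follows from (4.10) and $\|f_k\|\ge\rho$. If $\rho=0$, then $\|f_{k+1}\|/\|f_k\|\le Cr_k\to0$, so a reset occurs. It is therefore enough to take a cycle beginning at an index $l_0$ with $L_{l_0}=0$, and to bound the sum over $k\ge l_0$ by $C$.

Put $\Gamma=4(2K)^{1/2}$. Let $l_1$ be the first index $k\ge l_0$ with $e_k<\Gamma\rho$, and let $l_1=\infty$ if there is none.

Suppose that $L_k=0$ and $e_k\ge\Gamma\rho$. By (4.13) and (4.16), $e_{k+1}\le Ce_k^2\le e_k/2$. By (4.1),

$$\|f_{k+1}\|\le\rho+Ce_k^2\le\tfrac14\|f_k\|+\tfrac14\|f_k\|,$$

so there is a reset at $k$. By induction this happens for all $l_0\le k<l_1$. For these indices, (4.1) and (4.16) give

$$r_k/\|f_k\|\le C(\eta_k+\rho/e_k).$$

The numbers $\rho/e_k$ are at most $1/\Gamma$ and at least double at each of these steps. With (4.13), this bounds the sum over $l_0\le k<l_1$ by $C$.

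Now let $l_1<\infty$, so that $\rho>0$ and a cycle begins at $l_1$. By (4.11), $e_{l_1+i}\le C2^{-i}\rho$. By (4.2), at most $C$ resets occur from $l_1$ on.

From (1.2) and (A3) we have $\|\nabla^2F(x)-H\|\le C(e+\rho e^p)$, where $e=\|x-x^*\|$. In view of Lemma 5, we can apply Lemma 2 with $\omega(t)=t+\rho t^p$. A cycle beginning at $l\ge l_1$ has $L_l=0$ and $e_l\le C\rho$. By (4.1) and (4.3), the sum of $r_k^2$ over it is at most $C\rho^2$. Since $\|f_k\|\ge\rho$ and the number of these cycles is bounded, the proof is complete. ∎

If $\rho\le1/(2K^2)$, then $\|J(x^*)^TJ(x^*)-H\|\le1/(2K)$. So $L_1=0$ satisfies (4.9) with $\Lambda=3$, and one radius and one bound serve all these problems.

**Theorem 7.** *Under the assumptions of Theorem 6, let $\rho=0$. Then the R-order of $\{x_k\}$ is at least the root $\tau>2$ of (1.4). If $L_1=0$, then*

$$e_{k+1}\le e_1^{\,\tau^{k-1}/2}\qquad(k\ge1). \tag{4.17}$$

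*Proof.* By the preceding proof, $L_k=0$ for all $k\ge l_0$, where $l_0=1$ if $L_1=0$. For these indices,

$$e_{k+1}\le C\eta_ke_k^2\le e_k^{3/2}. \tag{4.18}$$

Put $a_k=\log(1/e_k)>0$ and $A_k=a_1+\dots+a_k$, with $A_k=0$ for $k\le0$. Take logarithms in the first inequality of (4.18), sum, and use (4.14). This gives

$$A_{k+1}\ge2A_k+pA_{k-n}-C'k^2\qquad(k\ge1). \tag{4.19}$$

Here $C'=C$ if $l_0=1$. Otherwise $C'$ also absorbs the finitely many terms before $l_0$.

Put $\gamma_k=C'k^2/(2A_k)$. By (4.18), $A_k\ge(3/2)^{k-l_0}a_{l_0}$ for $k\ge l_0$, so $\sum\gamma_k<\infty$. From (4.19),

$$A_{k+1}\ge(1-\gamma_k)(2A_k+pA_{k-n}),\qquad a_{k+1}\ge(1-2\gamma_k)A_k. \tag{4.20}$$

Choose $k_1>n$ with $\sum_{k\ge k_1}\gamma_k\le1/8$. Choose $c>0$ with $A_j\ge c\tau^j$ for $k_1-n\le j\le k_1$. Since $2\tau^k+p\tau^{k-n}=\tau^{k+1}$, induction gives

$$A_k\ge c\tau^k\prod_{k_1\le j<k}(1-\gamma_j)\ge\tfrac78c\tau^k\qquad(k\ge k_1).$$

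The second inequality of (4.20) now proves the assertion on the R-order.

If $L_1=0$ and $\varepsilon$ is small, then $a_1$ is large and $\sum_{k\ge1}\gamma_k\le1/8$. Since $\tau<2+2^{-n}$, we have $(\tau/2)^n\le\exp(1/4)$. We claim that

$$A_k\ge\exp(-1/4)\,a_1\tau^{k-1}\prod_{j<k}(1-\gamma_j).$$

For $k\le n+1$ this follows from $A_{j+1}\ge2(1-\gamma_j)A_j$. For larger $k$ it follows by the same induction as above. Hence $a_{k+1}\ge\frac34\cdot\frac78\exp(-1/4)\,a_1\tau^{k-1}\ge\frac12a_1\tau^{k-1}$, which is (4.17). ∎

For $p=1$ and $n=1,2,3$, the value of $\tau$ is about $2.414$, $2.206$ and $2.107$.

The methods of [13] do not satisfy the conclusions of Theorems 6 and 7. Consider $f(x)=x+x^2$ near $x^*=0$. With the first choice in (2.2), FACNLS is the secant method for $F'$, of order $(1+\sqrt5)/2$. With the second choice, $z_k/s_k=F''(x_{k+1})$, so it becomes Newton's method and $e_{k+1}/e_k^2\to3$. For the Gauss-Newton method this quotient tends to $1$.

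## 5. Optimality of the Order

### 5.1 One evaluation point per iteration

By a *method* we mean any deterministic rule that chooses $x_{k+1}$ from the data $(x_j,f(x_j),J(x_j))$, $j\le k$. Its memory and arithmetic are unrestricted. The following proof alters the function while preserving all data already seen, as in the one-dimensional lower bounds of Brent, Winograd and Wolfe [1].

**Theorem 8.** *Let $m\ge n\ge1$ and $0<p\le1$. There is a constant $C$, depending only on $n$ and $p$, with the following property. For every method, every $x_1$ and every $\varepsilon\in(0,1/2]$, there is a function $f$ with a unique zero $x^*$, satisfying (A1), (A2) and (A3) with $K=5$, such that*

$$e_1\le\varepsilon,\qquad e_k\ge\varepsilon^{\,C\tau^k}\quad(k\ge1).$$

*Proof.* We may take $m=n$, since zero components can be appended. Let $\kappa\in(0,1]$ be a constant to be chosen below. Define

$$\sigma_j=\varepsilon/2\quad(j\le1),\qquad\sigma_k=\kappa k^{-2}\sigma_{k-1}^2\sigma_{k-n-1}^p\quad(k\ge2). \tag{5.1}$$

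Then $\sigma_k\le\sigma_{k-1}/4$ for $k\ge2$. Fix a smooth function $\chi$ with $\chi(0)=1$ and compact support in the open unit ball.

We construct maps $\phi_k$ with zeros $\xi_k$, starting from $\xi_0=x_1$. At stage $k\ge2$, let $x_k$ be the point that the method chooses from the data of $\phi_{k-1}$ at $x_1,\dots,x_{k-1}$.

At each stage $k\ge1$, the points $x_j$ with $\max(1,k-n+1)\le j\le k$ lie in a hyperplane. Write it as the zero set of $\ell_k(x)=v_k^T(x-x_k)$, with $\|v_k\|=1$ and the sign chosen so that $\ell_k(\xi_{k-1})\ge0$. Put $\xi_k=\xi_{k-1}+\sigma_kv_k$. Then

$$\|\xi_i-x_j\|\ge\ell_j(\xi_i)\ge\sigma_j-\sum_{l>j}\sigma_l\ge\sigma_j/2\qquad(i\ge j\ge1). \tag{5.2}$$

Set $\phi_1(x)=x-\xi_1$. For $k\ge2$, put $R_k=\sigma_{k-n-1}/2$ and

$$\phi_k(x)=\phi_{k-1}(x)-\Big(\frac{\ell_{k-1}(x)}{\ell_{k-1}(\xi_k)}\Big)^2\chi\Big(\frac{x-\xi_k}{R_k}\Big)\,\phi_{k-1}(\xi_k). \tag{5.3}$$

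Clearly $\phi_k(\xi_k)=0$. The added term and its first derivative vanish at every $x_j$ with $j<k$. For $j\ge k-n$, this is because $\ell_{k-1}(x_j)=0$. For $j<k-n$, it is because (5.2) gives $\|x_j-\xi_k\|\ge R_k$.

We next bound the added term. Assume inductively that $\|\phi_{k-1}'-I\|\le1/2$ everywhere, so that $\|\phi_{k-1}(\xi_k)\|\le2\sigma_k$. In the variable $y=(x-\xi_k)/R_k$, the scalar factor in (5.3) has the form $(1+b^Ty)^2\chi(y)$. By (5.2) and $2R_k\ge\sigma_{k-1}$, we have $1+\|b\|\le4R_k/\sigma_{k-1}$. So the derivatives of this factor in $y$, of orders zero to three, are at most $C(R_k/\sigma_{k-1})^2$.

Since $R_k\le1$, the added term, its first two derivatives in $x$, and the $p$-Hölder constant of its second derivative are all bounded by

$$C\sigma_k(R_k/\sigma_{k-1})^2R_k^{-2-p}\le C_2\kappa k^{-2},$$

where $C_2$ depends only on $n$ and $p$. Choose $\kappa$ with $C_2\kappa\sum_{k\ge2}k^{-2}\le1/2$. This maintains the induction hypothesis.

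The maps $\phi_k$ therefore converge uniformly, together with two derivatives, to a map $f$. It satisfies $\|J-I\|\le1/2$ and $\|f''\|\le1$, and $f''$ has $p$-Hölder constant at most $1$ on $\mathbb R^n$. Thus $f$ is injective, and it vanishes at $x^*=\lim\xi_k$. By (1.2), assumptions (A1), (A2) and (A3) hold with $K=5$.

The data of $f$ and $\phi_k$ agree at $x_1,\dots,x_k$. So the method, applied to $f$, generates exactly the points $x_k$. We have $e_1\le\sum_{k\ge1}\sigma_k\le\varepsilon$, and (5.2) gives $e_k\ge\sigma_k/2$.

Finally, put $\beta_k=\max_{1-n\le j\le k}\tau^{-j}\log(1/\sigma_j)$. Since $2\tau^{-1}+p\tau^{-n-1}=1$, (5.1) gives

$$\beta_k\le\beta_{k-1}+\tau^{-k}\log(k^2/\kappa)\qquad(k\ge2).$$

Hence $\beta_k\le\tau^{n-1}\log(2/\varepsilon)+C\le C\log(1/\varepsilon)$, and the theorem follows. ∎

Consider the zero residual problems satisfying (A1), (A2) and (A3) with a fixed $K\ge5$. By Theorems 7 and 8, the worst-case number of evaluations needed to reduce a small error $\varepsilon$ to $\zeta<\varepsilon$ is

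$$\frac{\log(\log\zeta/\log\varepsilon)}{\log\tau}+O(1).$$

The corrected algorithm with $L_1=0$ attains this number.

### 5.2 Separate evaluation points

Theorem 8 does not apply when $f$ and $J$ are evaluated at different points, as in the King-Werner method. In that setting, Lemma 4 raises the order above $1+\sqrt2$ with no further evaluations. Set $\bar x_1=x_1$ and $G_k=J(\bar x_k)$, and iterate

$$x_{k+1}=x_k-G_k^+f_k,\qquad \tilde G_k=G_k+T_k[x_{k+1}-\bar x_k],\qquad \bar x_{k+1}=x_{k+1}-\tfrac12\tilde G_k^+f_{k+1}. \tag{5.4}$$

Here (3.1) and (3.2) are applied with $s_k=\bar x_{k+1}-\bar x_k$ and with $G_k$ in place of $J_k$. For $m=n$, replacing $T_k$ by zero gives the King-Werner method.

**Theorem 9.** *Assume (A1), (A2) and (A3) with $p=1$ and $\rho=0$. If $e_1$ is small, then (5.4) is well defined. Its R-order is at least the root $\bar\tau>1+\sqrt2$ of $\bar\tau^n(\bar\tau^2-2\bar\tau-1)=1$.*

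*Proof.* Put $\bar h_k=\bar x_k-x^*$. We show by induction that $e_j/4\le\|\bar h_j\|\le e_j$ for $j\le k$, and that $e_{j+1}\le e_j/8$ for $j<k$. This holds for $k=1$. It implies (4.11) for $\bar x_1,\dots,\bar x_k$ with absolute constants, so (4.12) holds for $T_k$.

By (A3),

$$f_k=J(x^*)h_k+\tfrac12T^*[h_k]h_k+O(e_k^3),\qquad G_k=J(x^*)+T^*[\bar h_k]+O(e_k^2).$$

By (A2), $G_k$ has full rank and $G_k^+$ is bounded. Since $h_{k+1}=G_k^+(G_kh_k-f_k)$, we obtain

$$e_{k+1}\le C\big(\|\bar h_k-\tfrac12h_k\|+e_k^2\big)e_k\le Ce_k^2. \tag{5.5}$$

It follows that

$$\tilde G_k-J(x^*)=(T^*-T_k)[\bar h_k]+O(e_k^2)=O(e_k). \tag{5.6}$$

So $\tilde G_k$ also has full rank. From $\bar h_{k+1}-\frac12h_{k+1}=\frac12\tilde G_k^+(\tilde G_kh_{k+1}-f_{k+1})$ we get

$$\|\bar h_{k+1}-\tfrac12h_{k+1}\|\le C\big(\|\tilde G_k-J(x^*)\|+e_{k+1}\big)e_{k+1}. \tag{5.7}$$

For small $e_1$, (5.5), (5.6) and (5.7) close the induction.

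Now $s_k=-\bar h_k+O(e_k^2)$ and $\eta_k\ge\|s_k\|\ge e_k/8$. By (4.12) and (5.6), $\|\tilde G_k-J(x^*)\|\le C\eta_ke_k$. Substituting this in (5.7), and the result in (5.5) at the index $k+1$, gives

$$e_{k+2}\le C\eta_ke_ke_{k+1}^2.$$

With $A_k$ as in Theorem 7, (4.14) yields

$$A_{k+2}\ge2A_{k+1}+A_k+A_{k-n}-Ck^2.$$

By (5.5), $A_k$ grows at least geometrically. As in (4.20), the term $Ck^2$ can be replaced by a factor $1-\gamma_k$ with $\sum\gamma_k<\infty$. Since $2\bar\tau^{k+1}+\bar\tau^k+\bar\tau^{k-n}=\bar\tau^{k+2}$, induction gives $A_k\ge c\bar\tau^k$ for some $c>0$. For large $k$ we also have $\log(1/e_{k+2})=A_{k+2}-A_{k+1}\ge A_{k+1}$, which completes the proof. ∎

## 6. Concluding Remarks

We have added to the factorized method of Takahashi and Yabe a correction built from Jacobian matrices that the method evaluates anyway. When the Hessian is positive definite and $f''$ is Hölder continuous at the solution, the local estimate $e_{k+1}=o(e_k)$ becomes $e_{k+1}=o(\|f_k\|e_k)$. On zero residual problems the method has the best R-order that a deterministic method with one evaluation point per iteration can guarantee.

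The excess $\tau-2$ is less than $p2^{-n}$, so it is small in high dimension. Theorem 8 shows that this cannot be avoided under (A3). We do not claim optimality for smoother classes, for nonzero residuals, or for the iteration (5.4). All the results are local and concern unit steps in exact arithmetic, and no computational experiments were made.

## References

[1] R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.* 20 (1973).

[2] K. M. Brown and J. E. Dennis, A new algorithm for nonlinear least-squares curve fitting, in *Mathematical Software* (J. R. Rice, ed.), Academic Press, 1971.

[3] C. G. Broyden, J. E. Dennis and J. J. Moré, On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.* 12 (1973).

[4] J. E. Dennis, D. M. Gay and R. E. Welsch, An adaptive nonlinear least-squares algorithm, *ACM Trans. Math. Software* 7 (1981).

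[5] R. Fletcher and C. Xu, Hybrid methods for nonlinear least squares, *IMA J. Numer. Anal.* 7 (1987).

[6] J. Huschens, On the use of product structure in secant methods for nonlinear least squares problems, *SIAM J. Optim.* 4 (1994).

[7] Q. Jin and A. Mokhtari, Non-asymptotic superlinear convergence of standard quasi-Newton methods, arXiv:2003.13607.

[8] R. F. King, Tangent methods for nonlinear equations, *Numer. Math.* 18 (1972).

[9] T. L. Lai and C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, *Ann. Statist.* 10 (1982).

[10] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[11] A. Rodomanov and Yu. Nesterov, Rates of superlinear convergence for classical quasi-Newton methods, arXiv:2003.09174.

[12] R. B. Schnabel and P. D. Frank, Tensor methods for nonlinear equations, *SIAM J. Numer. Anal.* 21 (1984).

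[13] T. Takahashi and H. Yabe, Factorized quasi-Newton methods for nonlinear least squares problems, *RIMS Kôkyûroku* 676 (1988), 170-194. See also H. Yabe and T. Takahashi, *Math. Programming* 51 (1991).

[14] S. W. Thomas, *Sequential Estimation Techniques for Quasi-Newton Algorithms*, Ph.D. thesis, Cornell University, 1975.

[15] M. K. Transtrum and J. P. Sethna, Geodesic acceleration and the small-curvature approximation for nonlinear least squares, preprint, 2012.

[16] K. Welzel and R. A. Hauser, Approximating higher-order derivative tensors using secant updates, *SIAM J. Optim.* 34 (2024).

[17] W. Werner, Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung, *Numer. Math.* 32 (1979).

[18] H. Woźniakowski, Maximal stationary iterative methods for the solution of operator equations, *SIAM J. Numer. Anal.* 11 (1974).

[19] C. X. Xu, X. F. Ma and M. Y. Kong, A class of factorized quasi-Newton methods for nonlinear least squares problems, *J. Comput. Math.* 14 (1996), 143-158.

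[20] H. Yabe and N. Yamaki, Convergence of a factorized Broyden-like family for nonlinear least squares problems, *SIAM J. Optim.* 5 (1995).

[21] J. Z. Zhang, L. H. Chen and N. Y. Deng, A family of scaled factorized Broyden-like methods for nonlinear least squares problems, *SIAM J. Optim.* 10 (2000).

[22] W. Zhou and X. Chen, Global convergence of a new hybrid Gauss-Newton structured BFGS method for nonlinear least squares problems, *SIAM J. Optim.* 20 (2010).
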